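# THE SECANT UPDATE OF LEAST SYMMETRIC DIFFERENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolkowicz proposed choosing a quasi-Newton update by minimizing the volume of the symmetric difference of the old and new ellipsoids, and he derived SR1 type updates from relaxations of this problem. We solve the problem without relaxation for the model ellipsoids $\{x: x^tBx\le1\}$. A minimizer exists if and only if $y^ts/s^tB_cs$ exceeds the median of the Beta$(\frac12,\frac{n+1}2)$ distribution. It is unique, and it is a sized Broyden class update. The resulting unit step method is locally Q-superlinearly convergent at a minimizer where the Hessian is positive definite and locally Lipschitz.

If the volumes in the measure are replaced by their logarithms, the optimal update always exists, and it is unique and self-dual. In the metric $\sum_i|\log\lambda_i|$, it never moves away from any positive definite solution of the secant equation. With a strong Wolfe line search that tries the unit step first, this second method converges Q-superlinearly on strongly convex functions with locally Lipschitz Hessian, from every starting point and every positive definite starting matrix. No safeguard on the sizing is needed.

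**Keywords:** Least-change Secant Methods, Volume of Ellipsoid, Symmetric Difference, Sizing, Self-duality, Global Convergence, Superlinear Convergence.

**Short Title:** Least Symmetric Difference Updates.

## 1 Introduction

This paper determines the secant update that changes the ellipsoid of the quadratic model least in volume, and it analyzes the resulting minimization method.

Let $f$ be a twice continuously differentiable function on $\Re^n$, $n\ge2$. A secant method for minimizing $f$ holds a symmetric positive definite (s.p.d.) Hessian approximation $B_c$. After a step $s$ with gradient difference $y$, it selects a new approximation $B_+$ from
$$\Omega=\{B \text{ s.p.d.}: Bs=y\}.$$
We write $H=B^{-1}$ and
$$a=y^tH_cy,\qquad b=y^ts,\qquad c=s^tB_cs,$$
and we suppose that $b>0$. Since $ac\ge b^2$, we can define $\alpha$ and $\beta\ge0$ by
$$\alpha=\tfrac12\log\frac ac,\qquad \cosh\beta=\frac{\sqrt{ac}}b. \tag{1.1}$$
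Both vanish exactly when $B_c\in\Omega$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $H_cB$ are called the scaled eigenvalues of $B$.

Many updates minimize a function of the scaled eigenvalues. Trace minus log-determinant gives BFGS and DFP [1]. The condition number gives Davidon's update within the Broyden class [2]. The ratio of the arithmetic and geometric means gives the sized updates of Oren and Luenberger [3, 4].

Wolkowicz [5] argued that the quantity one would really like to minimize is geometric. Put $E(B)=\{x:x^tBx\le1\}$, and let $V_c$, $V$ and $V_\cap$ be the volumes of $E(B_c)$, $E(B)$ and their intersection. The volume of the symmetric difference is
$$\Delta(B)=V_c+V-2V_\cap. \tag{1.2}$$
He left its minimization open and required instead that one ellipsoid contain the other. This led to the symmetric rank-one (SR1) update and, after a change of radius, to the optimally conditioned sized SR1 updates. He also observed that a change of radius casts doubt on the unit step, and he asked for a measure that gives one update instead of a dual pair. The ellipsoids $E(B)$ are those from which the updates in [5] are derived. The ellipsoids $\{x:\|Bx\|\le1\}$, which also appear there, are not affine invariant, and we do not treat them.

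Along with $\Delta$ we study its logarithmic form
$$\delta(B)=\log V_c+\log V-2\log V_\cap. \tag{1.3}$$
For nearby ellipsoids, $\delta$ agrees with $\Delta/V_c$ to first order. For nested ellipsoids it equals $\frac12|\log\det H_cB|$. It therefore extends both of the determinant measures that yield SR1 in [5]. We prove the following.

1. The measure $\Delta$ has a minimizer on $\Omega$ exactly when $b/c$ exceeds an explicit threshold, and $\delta$ always has one. Each minimizer is unique and is a sized Broyden class update. The $\delta$-optimal update is self-dual (Theorem 3.1).
2. The $\delta$-optimal update does not increase the distance $\sum_i|\log\lambda_i(A^{-1}B)|$ to any $A\in\Omega$ (Theorem 5.1).
3. On strongly convex functions with locally Lipschitz Hessian, the $\delta$-optimal method with a strong Wolfe search, trying the unit step first, converges globally and Q-superlinearly (Theorem 6.1). The $\Delta$-optimal method with unit steps is locally Q-superlinear at a nondegenerate minimizer with Lipschitz Hessian (Theorem 6.2).

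The result for $\Delta$ is only local, and far from the solution that update need not exist. We make no claim about practical performance relative to BFGS.

Sizing at every iteration is usually an obstacle to fast convergence. Nocedal and Yuan [6] showed that self-scaling BFGS with unit steps can lose superlinear convergence. Al-Baali [7] obtained superlinear convergence for self-scaling methods under restrictions on the sizing factor. The global theory of Powell [8] and of Byrd, Nocedal and Yuan [9] concerns unsized updates in the convex class. For $n\ge3$ the $\delta$-optimal update is sized whenever $a\ne c$, and its sizing factor can lie on either side of 1. The main work below is to show that the volume criterion itself keeps the effect of sizing smaller than the gain from the secant equation.

On the geometric side, Artstein-Avidan and Katzin [10] introduced ellipsoids of prescribed volume that have maximal intersection with a symmetric convex body. They found the first order condition and related uniqueness to log-concavity. For subsequent uniqueness results see [11, 12, 13]. We use the same two ingredients under a secant constraint, and we prove log-concavity by the exponential substitution used in [14]. The convergence analysis uses Fletcher's interlacing argument [15] and standard geometry of s.p.d. matrices [16]. The metric in item 2 was recently used in [17] to analyze BFGS with specially chosen curvature pairs.

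Section 2 collects formulas for $V_\cap$, and Section 3 finds the optimal updates. Section 4 bounds the sizing factor. Section 5 converts these bounds into distance inequalities, from which Section 6 deduces convergence.

## 2 The Volume of the Intersection

Both minimization problems are invariant under linear changes of variables. In the proofs of Sections 2–5 we therefore take $B_c=I$. We write $\ell_i=\log\lambda_i$.

Let $X_1,\dots,X_n$ be $\chi^2_1$ variables and let $Z$ be a $\chi^2_2$ variable, all independent. For $d\in\Re^n$ put
$$Q_d=\sum_i d_iX_i,\qquad G_d(x)=P(Q_d+xZ>0).$$
If $d$ has entries of both signs, then $G_d$ is continuous and strictly increasing, with values in $(0,1)$. Multiplying the $\chi_1^2$ density by its argument gives the $\chi^2_3$ density. Also, $\sum_i X_i$ is independent of the sign of $Q_d$. Hence
$$\mathbf E[X_i;\,Q_d>0]=G_d(d_i),\qquad \sum_iG_d(d_i)=nG_d(0). \tag{2.1}$$

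**Proposition 2.1** *The volume $V_\cap$ has the following properties.*

1. *$\log V_\cap$ is a concave symmetric function of $\ell$, and $\log V_\cap\le n\log2-\frac12\sum_i\max\{\ell_i,0\}$.*
2. *$V_\cap$ is continuously differentiable at every $B\ne I$. In an orthonormal eigenbasis of $B$, the derivative of $\log V_\cap$ in the direction $B^{1/2}UB^{1/2}$ is $-\frac12\sum_ip_iU_{ii}$, where*
$$p_i=\frac V{V_\cap}G_d(d_i)=1-\frac{V_c}{V_\cap}\bigl(1-G_{\hat d}(\hat d_i)\bigr),\qquad d_i=1-\frac1{\lambda_i},\quad \hat d_i=\lambda_i-1. \tag{2.2}$$

**Proof.** Integration in polar coordinates shows that $\mathrm{vol}(E(B)\cap E(B'))$ is a constant multiple of
$$J(B,B')=\int\exp\bigl(-\tfrac12\max\{x^tBx,\,x^tB'x\}\bigr)\,dx. \tag{2.3}$$
Take $B$ diagonal and $B'=I$. Restrict to the positive orthant and substitute $x_i=e^{z_i}$. The new integrand is log-concave in $(z,\ell)$, so its integral is log-concave in $\ell$ by Prékopa's theorem [18]. The upper bound holds because the intersection lies in a box with half-sides $\min\{1,\lambda_i^{-1/2}\}$.

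If $B\neq I$, the cone $x^tBx=x^tx$ has measure zero, and we may differentiate under the integral. The off-diagonal terms vanish by symmetry. The diagonal terms give the first formula for $p_i$, after the substitution $x\mapsto B^{-1/2}x$ and (2.1). Rescaling $x_i$ shows that the derivatives of $\log J$ with respect to $\log B_{ii}$ and $\log B'_{ii}$ add up to $-\frac12$. This gives the second formula. □

We shall need vectors of the form $(\xi,-\epsilon,\dots,-\epsilon,-\eta)$ with $\epsilon\ge0$. Let $\vartheta$ be uniform on $[0,\pi/2]$, and put
$$r=\xi\cos^2\vartheta-\eta\sin^2\vartheta,\qquad h=\Bigl(\frac r{r+\epsilon}\Bigr)^{n/2}\quad(r>0).$$
We write $\mathbf E_+[\,\cdot\,]=\mathbf E[\,\cdot\,;r>0]$.

**Proposition 2.2** *The function $G$ of such a vector satisfies*
$$G(0)=\mathbf E_+h^{1-2/n},\qquad G(-\epsilon)=\mathbf E_+h. \tag{2.4}$$
*If the vector lists the eigenvalues of $B-I$, then*
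$$\frac{V_\cap}{V_c}=1-\mathbf E_+\Bigl[h\,\frac{r+\epsilon}{1+r}\Bigr]. \tag{2.5}$$

**Proof.** We have $Q=rR-\epsilon W$, where $R\sim\chi^2_2$, $W\sim\chi_{n-2}^2$ and $r$ are independent. (If $n=2$, then $W=0$.) Given $r>0$, the probability that $Q>0$ is $\mathbf Ee^{-\epsilon W/(2r)}=h^{1-2/n}$. Replacing $W$ by $W+Z$ gives $h$.

By (2.3), $V_\cap/V_c=\mathbf E\min\{1,e^{-Q/2}\}$. Given $r$ and the event $Q>0$, the variable $Q/r$ is again $\chi^2_2$. So the conditional mean of $1-e^{-Q/2}$ is $r/(1+r)$, and (2.5) follows. □

## 3 The Optimal Updates

If $B_c\in\Omega$, it is the unique minimizer of both measures. We exclude this case in the present section. Let $\nu_n$ be the median of the Beta$(\frac12,\frac{n+1}2)$ distribution.

**Theorem 3.1** *Suppose that $b>0$ and $B_cs\neq y$. Then:*

*a) The measure $\delta$ has a unique minimizer on $\Omega$. It is self-dual: its inverse is the $\delta$-optimal update of $H_c$ with $s$ and $y$ interchanged.*

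*b) The measure $\Delta$ has a minimizer on $\Omega$ if and only if $b/c>\nu_n$. This minimizer is unique.*

*c) Each minimizer $B_+$ is the only stationary point of its measure on $\Omega$. Its scaled eigenvalues satisfy $\lambda_1>1>\lambda_n$ and $\lambda_2=\dots=\lambda_{n-1}=\tau$, where $\tau\in[\lambda_n,\lambda_1]$, and*
$$B_+=\tau\Bigl(B_c-\frac{B_css^tB_c}c\Bigr)+\frac{yy^t}b+\phi\,c\,ww^t,\qquad w=\frac yb-\frac{B_cs}c,\quad \phi=\frac{c\lambda_1\lambda_n/b-\tau}{ac/b^2-1}. \tag{3.1}$$
*The last term is absent if $ac=b^2$.*

In particular, the optimal ellipsoids are never nested with the current one, so SR1 is never optimal. The proof uses the functions
$$\Phi_\gamma=\gamma\log V-\log V_\cap$$
and the coordinates
$$\lambda_1=e^{u+v},\qquad\lambda_n=e^{u-v},\qquad\tau=e^t.$$

**Lemma 3.1** *Let $0<\gamma<1$. Then $\Phi_\gamma$ attains its minimum on $\Omega$. Every stationary point is a global minimizer and has the form in c). At such a point, $m_+=p_1-\gamma$ and $m_-=\gamma-p_n$ are nonnegative and not both zero, and $p_i=\gamma$ for $1<i<n$. With $\rho=(m_+-m_-)/(m_++m_-)$,*
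$$\frac ab=e^u(\cosh v+\rho\sinh v),\qquad\frac cb=e^{-u}(\cosh v-\rho\sinh v). \tag{3.2}$$
*If $ac>b^2$, all minimizers have the same $u$.*

**Proof.** By Proposition 2.1, $\Phi_\gamma\ge\frac12\min\{\gamma,1-\gamma\}\sum_i|\ell_i|-\text{const}$. So the minimum is attained.

Let $B$ be stationary. Work in its eigenbasis, and put $z=B^{1/2}s/\sqrt b$ and $M=\mathrm{diag}(p_i-\gamma)$. The feasible directions are $B^{1/2}UB^{1/2}$ with $U$ symmetric and $Uz=0$. Stationarity therefore says that the quadratic form of $M$ vanishes on $z^\perp$.

If the ellipsoids were nested, the $p_i$ would all be 0 or all be 1, and $M$ would be definite. Hence $\lambda_1>1>\lambda_n$. By (2.2), $p_i$ is then a strictly increasing function of $\lambda_i$, so $M\ne0$. Interlacing gives $M=\mathrm{diag}(m_+,0,\dots,0,-m_-)$ with $m_\pm\ge0$. It follows that $B$ is a scalar $\tau$ on $\ker M$.

Since $M=zq^t+qz^t$ for some $q\ne0$, the unit vector $z$ lies in the range of $M$. Testing $M$ on the vector orthogonal to $z$ in the plane of the first and last coordinates gives $m_+z_n^2=m_-z_1^2$. Thus $z_1^2=(1+\rho)/2$ and $z_n^2=(1-\rho)/2$. Now (3.2) follows from $a/b=z^tBz$ and $c/b=z^tB^{-1}z$.

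If $M$ has rank one, then $y$ is parallel to $s$ and $B=\tau I$ on $s^\perp$. If $M$ has rank two, then $s$ and $y$ span its range. In both cases $B=\tau I$ on $\{s,y\}^\perp$, and this gives (3.1). The value of $\phi$ comes from the determinant on $\mathrm{span}\{s,y\}$.

Thus all stationary points, including the minimizers, lie in the family of matrices in $\Omega$ that are scalar on $\{s,y\}^\perp$. It remains to show that $\Phi_\gamma$ is convex in suitable coordinates on this family.

If $ac=b^2$, the vector of logarithms of the eigenvalues is affine in $t$, and Proposition 2.1 applies. If $ac>b^2$, the family is parametrized by $(u,t)$, or by $u$ alone when $n=2$. The Cayley–Hamilton theorem on $\mathrm{span}\{s,y\}$ gives $2e^u\cosh v=(a+ce^{2u})/b$, that is,
$$\cosh v=\cosh\beta\,\cosh(u-\alpha). \tag{3.3}$$
Differentiation gives $|v'|<1$ and $v''=(1-v'^2)\coth v>0$. As a function of three independent variables $(u,t,v)$, $\Phi_\gamma$ is convex and even in $v$. It is therefore nondecreasing in $v\ge0$, and its composition with $v(u)$ is convex.

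Finally, suppose that two minimizers have different $u$. Their midpoint $(\bar u,\bar t)$ is a minimizer, and there $\partial\Phi_\gamma/\partial v=(m_++m_-)/2>0$. The mean $\bar v$ of their $v$ values exceeds $v(\bar u)$. So $\Phi_\gamma(\bar u,\bar t,\bar v)$ exceeds the minimum, which contradicts convexity in $(u,t,v)$. □

**Proof of Theorem 3.1.** a) Up to an additive constant, $\delta=2\Phi_{1/2}$, so Lemma 3.1 applies. The measure $\delta$ is symmetric in the two ellipsoids and depends only on the scaled eigenvalues. It is therefore unchanged when these are inverted, and self-duality will follow from uniqueness.

By (2.2), the condition $p_i=\frac12$ at the eigenvalue $\tau$ reads
$$1-G_{\hat d}(\tau-1)=\frac{V_\cap}{2V_c}. \tag{3.4}$$
If $n=2$ and $ac>b^2$, the value of $\tau$ does not affect (3.1). In that case we define $\tau\in(\lambda_n,\lambda_1)$ by (3.4), using the intermediate value theorem.

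Suppose that $\tau\le1$, and put $(\xi,\eta,\epsilon)=(\lambda_1-1,\,1-\lambda_n,\,1-\tau)$. Proposition 2.2 turns (3.4) into
$$\mathbf E_+\Bigl[\Bigl(1+\frac{1-\epsilon}{1+r}\Bigr)h\Bigr]=1. \tag{3.5}$$
For fixed $\lambda_1$ and $\lambda_n$, the left side is strictly increasing in $\tau$. The same is true when $\lambda_1$ is fixed and $\lambda_n=\tau$. Indeed, in that case both
$$\frac r{r+\epsilon}=1-\frac{1-\tau}{(\lambda_1-\tau)\cos^2\vartheta}\qquad\text{and}\qquad\frac{1-\epsilon}{1+r}=\frac{\tau}{\lambda_1\cos^2\vartheta+\tau\sin^2\vartheta}$$
increase with $\tau$.

By Lemma 3.1 and its proof, two distinct minimizers would give a whole interval of optimal values of $\tau$. Along it $u$ would be fixed if $ac>b^2$, and the eigenvalue $a/b$ would be fixed if $ac=b^2$. After dualizing if necessary, part of this interval lies in $\tau<1$. This contradicts (3.5).

b) Let $B^\circ$ be stationary for $\Delta$. Then it is stationary for $\Phi_\gamma$ with $\gamma=V^\circ/(2V_\cap^\circ)$, so $M=\mathrm{diag}(p_i-\gamma)$ is not definite. Nested ellipsoids would give $M=\frac12I$ or $M=-\gamma I$. Hence the ellipsoids are not nested, all $p_i$ lie in $(0,1)$, and $0<\gamma<1$. By Lemma 3.1, every $B\in\Omega$ satisfies
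$$V_\cap\le V_\cap^\circ(V/V^\circ)^\gamma\le V_\cap^\circ+\tfrac12(V-V^\circ).$$
Thus $\Delta(B)\ge\Delta(B^\circ)$. Equality requires that $B$ minimize $\Phi_\gamma$ and have the same determinant as $B^\circ$. By the lemma, this forces $B=B^\circ$.

For existence, let $x$ be uniform in the unit ball, so that $x_1^2$ has the Beta$(\frac12,\frac{n+1}2)$ distribution. For $B\in\Omega$ the largest eigenvalue of $H$ is at least $c/b$. Hence
$$V_\cap/V=P(x^tHx\le1)\le P(x_1^2\le b/c).$$
If $b/c\le\nu_n$, then $V\ge2V_\cap$ on $\Omega$. This rules out a stationary point, since we showed that $\gamma<1$ there.

If $b/c>\nu_n$, take $H=ss^t/b+\varepsilon(I-yy^t/a)$ and let $\varepsilon\downarrow0$. Then $V_\cap/V\to P(x_1^2\le b/c)>\frac12$. So the set where $V-2V_\cap\le-m$ is nonempty for some $m>0$. On this set $VV_c/V_\cap^2\le4V_c/m$, so $\delta$ is bounded and the set is compact. Thus $\Delta$ attains its minimum.

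Part c) now follows from Lemma 3.1. □

For the $\Delta$-optimal update, (2.2) and $\gamma=V/(2V_\cap)$ give the median condition
$$G_d(1-1/\tau)=\tfrac12. \tag{3.6}$$
As before, this equation defines $\tau$ when $n=2$ and $ac>b^2$.

Both updates are found from a problem in at most two scalar variables, which is convex in the case of $\delta$. The objective is given by (3.3) and the single integral (2.5), with the ellipsoids interchanged if $\tau>1$. Forming (3.1) then takes $O(n^2)$ operations.

## 4 Bounds on the Sizing Factor

The next lemma treats (3.5) and (3.6) together. They correspond to $\iota=1$ and $\iota=0$, respectively. We write $x\asymp x'$ if each of two nonnegative quantities is at most an absolute constant times the other.

**Lemma 4.1** *Let $\iota\in\{0,1\}$, $\xi,\eta>0$, $0\le\epsilon\le\eta$ and $\iota\eta<1$. In the notation of Proposition 2.2, suppose that*
$$\mathbf E_+\Bigl[\Bigl(1+\frac{1-\iota\epsilon}{1+\iota r}\Bigr)h\Bigr]=1. \tag{4.1}$$
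*Put $\eta_*=\xi/(1+\iota\xi)$, $m_+=G(\xi)-G(-\epsilon)$ and $m_-=G(-\epsilon)-G(-\eta)$. Then:*

*a) $n\epsilon\le\eta_*-\eta$;*

*b) $0\le n\epsilon\,m_-\le\eta\,(m_+-m_-)$;*

*c) $(m_+-m_-)/(m_++m_-)\asymp1-\eta/\eta_*$.*

**Proof.** a) The variable $r$ has density $\pi^{-1}((\xi-r)(r+\eta))^{-1/2}$ on $(-\eta,\xi)$. For $r>0$ put $k(r)=1+1/(1+\iota r)\in[1,2]$, and let
$$F(x)=\frac1\pi\int_0^\xi\frac{k(r)\,dr}{\sqrt{(\xi-r)(r+x)}}.$$
The function $F$ is strictly decreasing, and we claim that $F(\eta_*)=1$. For $\iota=0$ this follows from symmetry. For $\iota=1$, the substitution $1+r\mapsto1/(1+r)$ turns the contribution of $1/(1+r)$ into the integral over $(-\eta_*,0)$ of the density with parameter $\eta_*$. The two contributions therefore add up to 1.

By Bernoulli's inequality,
$$h^2\le\frac r{r+n\epsilon}\le\frac{r+\eta}{r+\eta+n\epsilon}.$$
Inserting this in (4.1) gives $1\le F(\eta+n\epsilon)$, which proves a).

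b) By (2.1),
$$\Gamma:=m_+-m_-=n\bigl(G(0)-G(-\epsilon)\bigr)\ge0. \tag{4.2}$$
The tail function of $\chi^2_1$ is convex on $[0,\infty)$. Hence
$$G(-x)=P\bigl(X_1>(\eta X_n+\epsilon W+xZ)/\xi\bigr)$$
is convex in $x\ge0$. Comparing its increments on $[0,\epsilon]$ and $[\epsilon,\eta]$ gives $\epsilon m_-\le(\eta-\epsilon)\Gamma/n$. This proves b).

c) If $\epsilon=0$, then $\Gamma=0$ and (4.1) gives $\eta=\eta_*$. So let $\epsilon>0$, and put $\zeta=\epsilon/(r+\epsilon)$. By (2.4) and (4.2),
$$\Gamma=\mathbf E_+\bigl[n\zeta(1-\zeta)^{n/2-1}\bigr].$$

We first show that $\Gamma\asymp\mathbf E_+(1-h)$. The mean value theorem gives
$$\tfrac n2\zeta(1-\zeta)^{n/2-1}\le1-h\le\tfrac n2\zeta,$$
so $\Gamma\le2\mathbf E_+(1-h)$. For the reverse bound put $S=n\epsilon$, and note that $S\le\xi$ by a). If $r\ge S/2$, then $(1-\zeta)^{n/2-1}\ge1/e$. Thus the part of $\mathbf E_+(1-h)$ with $r\ge S/2$ is at most $e\Gamma/2$. On $S/2\le r\le S$ the integrand of $\Gamma$ is at least $2/(3e)$. Moreover, $\sqrt r$ times the density of $r$ is increasing on $(0,\xi)$. Therefore
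$$P(0<r<S/2)\le3P(S/2<r<S)\le\tfrac{9e}2\,\Gamma,$$
which bounds the remaining part.

Next, (4.1) gives
$$F(\eta)-F(\eta_*)=\mathbf E_+\Bigl[k(r)(1-h)+\frac{\iota\epsilon h}{1+\iota r}\Bigr].$$
The last term is at most $\zeta\le1-h$, so $F(\eta)-F(\eta_*)\asymp\Gamma$. The integrand defining $F(\eta)-F(\eta_*)$ is positive, so replacing $k$ by 1 changes this difference by at most a factor of 2. Since $\eta\le\eta_*\le\xi$, we obtain
$$\Gamma\asymp\arctan\sqrt{\eta_*/\xi}-\arctan\sqrt{\eta/\xi}\asymp\sqrt{\eta_*/\xi}-\sqrt{\eta/\xi}. \tag{4.3}$$

It remains to show that $m_++m_-\asymp\sqrt{\eta_*/\xi}$. Let $U=(\eta X_n+\epsilon W+\epsilon Z)/\xi$. By a), $\mathbf EU\le\eta_*/\xi$, and so
$$m_++m_-\le2m_+\le2P(X_1\le U)\le2\mathbf E\sqrt U\le2\sqrt{\eta_*/\xi}.$$
For the lower bound, $m_+\ge G(\xi)-G(0)=P(Q\le0<Q+\xi Z)$. By a), this event contains
$$\{X_1\le\eta/\xi,\ \ 1\le X_n\le2,\ \ W\le2n,\ \ Z>2\},$$
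whose probability is at least an absolute constant times $\sqrt{\eta/\xi}$. Also $m_+\ge\Gamma$. These two bounds and (4.3) give the lower bound. Dividing (4.3) by $\sqrt{\eta_*/\xi}$ now proves c). □

## 5 The Distance to the Hessian

For s.p.d. matrices $A$ and $B$, let
$$D_j(A,B)=\Bigl(\sum_i|\log\lambda_i(A^{-1}B)|^j\Bigr)^{1/j},\qquad j=1,2.$$
We use the following facts from [16, Chapter 6]. Both $D_j$ are metrics, invariant under congruence and inversion. Clearly $D_2\le D_1$. The semiparallelogram law states that
$$D_2(B^{1/2},A)^2\le\tfrac12D_2(I,A)^2+\tfrac12D_2(B,A)^2-\tfrac14D_2(I,B)^2.$$

We compare the optimal updates with two unsized members of the Broyden class, for which $t=0$. The first is the DFP update $B_D$, which has $2u=\log(a/b)$. The second, $B_R$, has $2u=\alpha$. Any two of the matrices to be compared lie in $\Omega$, preserve a common plane containing $s$ and $y$, and are scalar on its orthogonal complement. For such a pair,
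$$D_1(B,B')=2|u-u'|+(n-2)|t-t'|. \tag{5.1}$$

**Lemma 5.1** *For every $A\in\Omega$,*
$$D_1(B_D,A)\le D_1(B_c,A)-|\log(a/b)|, \tag{5.2}$$
$$D_2(B_R,A)^2\le D_2(B_c,A)^2-\alpha^2-2\beta^2. \tag{5.3}$$
*Moreover, $D_2(B_c,B_R)\le|\alpha|+\sqrt2\,\beta$.*

**Proof.** For (5.2) we follow [15] and use coordinates in which $A=I$. The eigenvalues of $B_D$ are then 1 and the eigenvalues of the compression of $B_c$ to $s^\perp$. By interlacing, the $i$-th eigenvalue of $B_D$ lies between 1 and the $i$-th eigenvalue of $B_c$. So $D_1$ decreases by at least $|\log\det H_cB_D|=|\log(a/b)|$.

For (5.3) return to $B_c=I$, and let $T=I-2sy^t/b$. Then $T^tAT=A$, so $D_2(T^tT,A)=D_2(I,A)$. On a plane containing $s$ and $y$, the matrix $T^tT$ has determinant 1 and trace $2\cosh2\beta$. It is the identity on the complement. Hence $N=(T^tT)^{1/2}$ has eigenvalues $e^{\pm\beta}$ on the plane, where it equals $(T^tT+I)/(2\cosh\beta)$. It follows that $Ns=e^{-\alpha}y$. The semiparallelogram law gives
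$$D_2(N,A)^2\le D_2(I,A)^2-2\beta^2.$$

Now $A^{-1}N$ has the eigenvector $s$, with eigenvalue $e^{-\alpha}$, and the invariant complement $y^\perp$. Adding $(1-e^{-\alpha})yy^t/b$ to $N$ replaces this eigenvalue by 1 and leaves the others unchanged. The resulting matrix lies in $\Omega$, has determinant $e^\alpha$ and is the identity on the complement of the plane. So it is $B_R$, and (5.3) follows. The last claim follows from $D_2(I,N)=\sqrt2\beta$ and $D_2(N,B_R)=|\alpha|$. □

**Theorem 5.1** *There is an absolute constant $\theta>0$ such that, whenever $b>0$, the $\delta$-optimal update satisfies, for every $A\in\Omega$,*
$$D_1(B_+,A)\le D_1(B_c,A)-\frac\theta n|\alpha|, \tag{5.4}$$
$$D_2(B_+,A)^2\le D_2(B_c,A)^2-2\beta^2+2|\alpha|D_2(B_c,A), \tag{5.5}$$
$$D_2(B_c,B_+)\le2(|\alpha|+\beta). \tag{5.6}$$
*Its sizing factor satisfies $n|\log\tau|\le|\alpha|$, and $\tau-1$ has the sign of $c-a$.*

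**Proof.** If $B_c\in\Omega$, the claims hold with $\tau=1$. Otherwise, by self-duality we may assume that $\tau\le1$. By (3.5), Lemma 4.1 applies with $\iota=1$ and
$$(\xi,\eta,\epsilon)=(\lambda_1-1,\,1-\lambda_n,\,1-\tau).$$
By (2.2) and (3.4), its numbers $m_\pm$ are a common positive multiple of those in Lemma 3.1. In particular, $\rho\ge0$. Put
$$\psi=\operatorname{artanh}(\rho\tanh v),\qquad\chi=\log(\cosh v+\rho\sinh v).$$
Then (3.2), together with the convexity of $\operatorname{artanh}$ on $[0,1)$ and of the exponential, gives
$$\alpha=u+\psi,\qquad\log(a/b)=u+\chi,\qquad0\le\psi\le\rho v\le\chi.$$

*Step 1: the sizing factor.* Let $S=n\epsilon$, so that $\tau^n\ge1-S$. Part a) of Lemma 4.1 reads
$$S\le\lambda_n-1/\lambda_1=\lambda_n(1-e^{-2u}).$$
Hence $u\ge0$ and $\tau^n\ge e^{-2u}$. Also $u<v$, because $\lambda_n<1$. With $\Gamma=m_+-m_-$, parts a) and b) give
$$\begin{aligned}S(m_+\lambda_1+m_-\lambda_n)&=S\lambda_1\Gamma+Sm_-(\lambda_1+\lambda_n)\\&\le\Gamma\bigl(\xi-\lambda_1\eta+\eta(\lambda_1+\lambda_n)\bigr)\le\Gamma(\xi+\eta).\end{aligned}$$
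Consequently,
$$e^{-2\psi}=\frac{m_+\lambda_n+m_-\lambda_1}{m_+\lambda_1+m_-\lambda_n}=1-\frac{\Gamma(\xi+\eta)}{m_+\lambda_1+m_-\lambda_n}\le1-S\le\tau^n.$$
We have proved that
$$n|t|\le2\min\{u,\psi\}\le\alpha. \tag{5.7}$$
Thus $\tau<1$ implies $\alpha>0$. If $\tau=1$, then $\eta=\eta_*$ and $\Gamma=0$, so $u=\psi=\alpha=0$.

*Step 2: comparison of $u$, $\chi$ and $\alpha$.* Part c) of Lemma 4.1 reads
$$\rho\asymp\frac{e^{2u}-1}{e^{u+v}-1}.$$
The right side is at most $2u/(u+v)$. So $\psi\le\rho v\le Cu$, and hence $\alpha\le(1+C)u$, with $C$ absolute.

If $v\le1$, the same formula gives $\rho v\asymp u$. If $v\ge1$, then $\chi\ge\log\cosh v\ge v\log\cosh1$. In both cases $\chi$ is at least an absolute constant times $u$. Therefore $4\min\{u,\chi\}\ge\theta\alpha$ for an absolute $\theta>0$.

*Step 3: the distances.* By (5.1), (5.2) and (5.7),
$$\begin{aligned}D_1(B_+,A)-D_1(B_c,A)&\le-(u+\chi)+|u-\chi|+(n-2)|t|\\&=-2\min\{u,\chi\}+(n-2)|t|\le-\tfrac4n\min\{u,\chi\}.\end{aligned}$$
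This proves (5.4). Similarly,
$$D_2(B_+,B_R)\le D_1(B_+,B_R)=|u-\psi|+(n-2)|t|\le u+\psi=\alpha.$$
Now (5.5) and (5.6) follow from Lemma 5.1 and the triangle inequality. □

For the measure $\Delta$, the same mechanism works up to second order terms.

**Proposition 5.1** *There are positive constants $r_0,\theta_1,C_1$, depending only on $n$, with the following property. If $|\alpha|+\beta\le r_0$, then the $\Delta$-optimal update exists, and for every $A\in\Omega$,*
$$D_1(B_+,B_R)\le|\alpha|+C_1(\alpha^2+\beta^2),$$
$$D_1(B_+,A)\le D_1(B_c,A)-\theta_1|\alpha|+C_1(\alpha^2+\beta^2).$$

**Proof.** We may assume that $B_c\notin\Omega$. For small $r_0$ we have $b/c=e^\alpha/\cosh\beta>\nu_n$, so the update exists. As $r_0\to0$, we have $\Delta(B_+)\le\Delta(B_R)\to0$, and hence $\delta(B_+)\to0$. The function $\delta$ is continuous, has compact sublevel sets and vanishes only at $I$. So $v\to0$ uniformly. Also $|u|<v$ and $|t|\le2v$.

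By (3.6) and (2.4), Lemma 4.1 applies with $\iota=0$ and
$$(\xi,\eta,\epsilon)=\begin{cases}(1-1/\lambda_1,\ 1/\lambda_n-1,\ 1/\tau-1)&\text{if }\tau\le1,\\ (1/\lambda_n-1,\ 1-1/\lambda_1,\ 1-1/\tau)&\text{if }\tau>1.\end{cases}$$
In the second case we have replaced $d$ by $-d$, which interchanges $m_+$ and $m_-$. Put $\bar u=(\xi-\eta)/2$ and $\bar\psi=|\rho|(\xi+\eta)/2$. Part a) gives $n\epsilon\le2\bar u$. Parts a) and b) give
$$n\epsilon(m_++m_-)\le(\xi-\eta)\Gamma+2\eta\Gamma,$$
that is, $n\epsilon\le2\bar\psi$. Part c) gives $\bar\psi\asymp\bar u$. So for some $\theta_1\in(0,1)$,
$$|\bar u-\bar\psi|+(n-2)\epsilon\le\bar u+\bar\psi-\tfrac4n\min\{\bar u,\bar\psi\}\le(1-\theta_1)(\bar u+\bar\psi).$$

Define $\psi$ as in the previous proof, so that $\alpha=u+\psi$. Taylor expansion gives $\epsilon=|t|+O(v^2)$ and $(\bar u,\bar\psi)=\pm(u,\psi)+O(v^2)$, with the plus sign when $\tau\le1$. By (5.1),
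$$D_1(B_+,B_R)\le(1-\theta_1)|\alpha|+O(v^2).$$
Hence $v\le D_2(I,B_+)\le2(|\alpha|+\beta)+O(v^2)$. Since $v$ is small, $v=O(|\alpha|+\beta)$, and the first claim follows.

Finally, $D_1(B_R,B_D)=\log(a/b)-\alpha=\log\cosh\beta\le\beta^2/2$. So (5.2) gives $D_1(B_R,A)\le D_1(B_c,A)-|\alpha|+\beta^2$. Adding the bound on $D_1(B_+,B_R)$ proves the second claim. □

## 6 Convergence

We consider the iteration
$$x_{k+1}=x_k+s_k,\qquad s_k=-\mu_kH_kg_k,\qquad g_k=\nabla f(x_k),$$
and assume that no $g_k$ vanishes. The strong Wolfe conditions, with $0<c_1<\frac12$ and $c_1<c_2<1$, are
$$f(x_{k+1})\le f(x_k)+c_1g_k^ts_k,\qquad|g_{k+1}^ts_k|\le c_2|g_k^ts_k|. \tag{6.1}$$
The mean Hessian $A_k=\int_0^1\nabla^2f(x_k+qs_k)\,dq$ satisfies $A_ks_k=y_k$.

**Theorem 6.1** *Let $f$ be strongly convex on $\Re^n$, with locally Lipschitz Hessian. Let $x_0$ and the s.p.d. matrix $B_0$ be arbitrary. Suppose that $\mu_k>0$ satisfies (6.1), that $\mu_k=1$ whenever this value is admissible, and that $B_{k+1}$ is the $\delta$-optimal update. Then:*

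1. *the matrices $B_k$ and $H_k$ are bounded, and $\sum_k|\log\tau_k|<\infty$;*
2. *$\mu_k=1$ for all large $k$;*
3. *$x_k$ converges Q-superlinearly to the minimizer $x^*$.*

**Proof.** The iterates lie in a compact convex level set, on which the Hessian is Lipschitz, bounded and uniformly positive definite. Below, $C$ denotes constants independent of $k$.

*Step 1: the matrices grow slowly.* By (6.1), $f(x_k)-f(x_{k+1})\ge c_1b_k/2$. Hence $\sum_k\|s_k\|^2<\infty$. Put $e_j=D_1(A_j,A_{j+1})$, so that $e_j\le C(\|s_j\|+\|s_{j+1}\|)$. Since the $e_j$ are square summable,
$$K_k:=D_1(B_0,A_0)+\sum_{j<k}e_j=o(\sqrt k).$$
By (5.4),
$$D_1(B_{j+1},A_{j+1})\le D_1(B_j,A_j)-\tfrac\theta n|\alpha_j|+e_j.$$
Thus $D_1(B_j,A_j)\le K_k$ for $j\le k$, and $D_1(B_{j+1},A_j)\le K_k$ for $j<k$. Moreover,
$$\sum_{j<k}|\alpha_j|\le nK_k/\theta. \tag{6.2}$$
By (5.5), for $j<k$,
$$D_2(B_{j+1},A_{j+1})^2\le D_2(B_j,A_j)^2-2\beta_j^2+2K_k(|\alpha_j|+e_j).$$
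Summation gives
$$\sum_{j<k}\beta_j^2\le CK_k^2. \tag{6.3}$$
By (6.2), (6.3) and the Cauchy–Schwarz inequality, $\sum_{j<k}(|\alpha_j|+\beta_j)=o(k)$.

*Step 2: linear convergence.* We follow the quantity $g_k^tH_kg_k$, which is also used in analyses of the DFP method, see e.g. [19]. Put $q_j=\mu_jb/c$, with $b$ and $c$ taken at iteration $j$. The second condition in (6.1) says that $|1-q_j|\le c_2$. From $g_j=-B_js_j/\mu_j$ and $g_{j+1}=g_j+y_j$ we get
$$\frac{g_{j+1}^tH_jg_{j+1}}{g_j^tH_jg_j}=(1-q_j)^2+q_j^2\sinh^2\beta_j\le c_2^2+4\sinh^2\beta_j\le c_2^2e^{C\beta_j}.$$
By (5.6), $H_{j+1}\preceq e^{2(|\alpha_j|+\beta_j)}H_j$. Therefore $g_k^tH_kg_k\le c_2^{2k}e^{o(k)}$. Since $\|B_k\|\le Ce^{K_k}$, it follows that
$$\limsup_k\|g_k\|^{1/k}\le c_2<1.$$

*Step 3: superlinear convergence.* By Step 2 and strong convexity, $\sum_k\|x_k-x^*\|<\infty$. So $K_k$ is bounded. Together with (6.2) and Theorem 5.1, this proves 1.

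By (6.2) and (6.3), $\alpha_k\to0$ and $\beta_k\to0$. Then (5.6) gives $\|B_{k+1}-B_k\|\to0$. Since $B_{k+1}s_k=A_ks_k$, we obtain the condition of Dennis and Moré [20],
$$\|(B_k-\nabla^2f(x^*))s_k\|=o(\|s_k\|). \tag{6.4}$$
For the full step $\bar s_k=-H_kg_k$, Taylor's theorem and (6.4) give
$$\nabla f(x_k+\bar s_k)=o(\|\bar s_k\|),\qquad f(x_k+\bar s_k)-f(x_k)=\tfrac12g_k^t\bar s_k+o(\|\bar s_k\|^2).$$
Also $-g_k^t\bar s_k\ge\|\bar s_k\|^2/C$. So the unit step eventually satisfies (6.1). From then on $\|g_{k+1}\|=o(\|g_k\|)$, which proves 2 and 3. □

**Theorem 6.2** *Suppose that $\nabla f(x^*)=0$, that $A_*=\nabla^2f(x^*)$ is positive definite, and that the Hessian is Lipschitz near $x^*$. If $x_0$ and $B_0$ are sufficiently close to $x^*$ and $A_*$, then the iteration with unit steps and $\Delta$-optimal updates is well defined, and $x_k\to x^*$ Q-superlinearly.*

**Proof.** With the constants of Proposition 5.1, put
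$$\Psi(B,A)=D_2(B,A)^2+\frac{D_1(B,A)}{4C_1}.$$
Consider one update, with $A\in\Omega$ and $D_1(B_c,A)\le r_1$. By (5.3), $\alpha^2+2\beta^2\le r_1^2$. For small $r_1$, Proposition 5.1 therefore applies, and $D_1(B_+,B_R)\le2r_1$. By (5.3) and the triangle inequality,
$$D_2(B_+,A)^2\le D_2(B_c,A)^2-\alpha^2-2\beta^2+4r_1\bigl(|\alpha|+C_1(\alpha^2+\beta^2)\bigr).$$
Choose $r_1$ so that also $16r_1C_1\le\min\{1,\theta_1\}$. The second inequality of Proposition 5.1 then gives
$$\Psi(B_+,A)\le\Psi(B_c,A)-\tfrac12(\alpha^2+\beta^2). \tag{6.5}$$

We finish with the bounded deterioration induction of [21]. Decrease $r_1$ so that a unit step from a point near $x^*$ at least halves the error whenever $D_1(B_k,A_*)\le r_1/2$. Suppose that this bound on the matrices holds up to index $k$. If $x_0$ is close enough to $x^*$, then $A_k$ is s.p.d., so $b_k>0$, and
$$D_1(A_k,A_*)\le C2^{-k}\|x_0-x^*\|\le r_1/2.$$
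Hence the update exists and (6.5) applies with $A=A_k$. Replacing $A_k$ by $A_*$ on both sides gives
$$\Psi(B_{k+1},A_*)\le\Psi(B_k,A_*)-\tfrac12(\alpha_k^2+\beta_k^2)+C2^{-k}\|x_0-x^*\|.$$
If $\Psi(B_0,A_*)+2C\|x_0-x^*\|\le r_1/(8C_1)$, summation gives $D_1(B_{k+1},A_*)\le r_1/2$. This completes the induction.

The same summation shows that $\sum_k(\alpha_k^2+\beta_k^2)<\infty$. By Lemma 5.1 and Proposition 5.1, $\|B_{k+1}-B_k\|\to0$. So (6.4) holds, and $\|g_{k+1}\|=o(\|g_k\|)$ as before. □
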